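# Submodularity and two curvatures: the optimal trade-off

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider maximizing a monotone submodular function over a matroid, using value queries. Vondrák proved that the best approximation factor is $\frac1c(1-e^{-c})$ when the function has curvature $c$ with respect to the optimum. Sviridenko, Vondrák and Ward proved that it is $1-\kappa/e$ when the function has total curvature $\kappa$.

We determine the best factor when both bounds hold, for all $0<c\le\kappa\le1$. In particular, $\frac1c(1-e^{-c})$ can be improved if and only if $\kappa<1-(1-c)e^{-c}$. We also determine the best factor for Submodular Welfare with $n\ge2$ players and curvature $c$ with respect to the optimum, with no restriction on total curvature. It equals $\int_0^1(1-t/n)^{c(n-1)}dt$. In both cases, a randomized polynomial-time algorithm comes within any $\epsilon>0$ of the factor, and exceeding it by $\epsilon$ takes exponentially many value queries.

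## § 1. Introduction

We study the problem
$$\max\{f(S):S\in\mathcal I\},$$
where $\mathcal M=(X,\mathcal I)$ is a matroid and $f:2^X\to\mathbb R_+$ is monotone and submodular, with $f(\emptyset)=0$. Both are given by oracles. The best factor achievable with polynomially many queries is $1-1/e$ [2, 11]. Our subject is the improvement that bounds on curvature allow.

**Two notions of curvature.** Conforti and Cornuéjols [3] introduced the *total curvature*. It is at most $\kappa$ if each element keeps a $1-\kappa$ fraction of its value when added to any set. Vondrák [15] introduced *curvature with respect to the optimum*. It is at most $c$ if each set keeps a $1-c$ fraction of its value when added to one fixed optimal solution. Section 2 gives the formal definitions. The first condition implies the second with $c=\kappa$, so we assume $0<c\le\kappa\le1$.

Vondrák showed that the continuous greedy algorithm achieves $\frac1c(1-e^{-c})$, and that this is optimal as a function of $c$. His hard instances have total curvature essentially $1$. Sviridenko, Vondrák and Ward [14] later showed that the optimal factor as a function of $\kappa$ is $1-\kappa/e$. Hence the factor of [15] can be improved when $\kappa=c<1$, but not when $\kappa=1$. As far as we know, the best previous guarantee in between was the larger of the two factors.

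**Our results.** Define
$$\tau(c,\kappa)=\max\{t\in[0,1]:(1-c)e^{-ct}\ge1-\kappa\}.$$
We prove that the optimal factor under both curvature bounds is
$$\alpha(c,\kappa)=\frac{1-e^{-c\tau}}c+e^{-c\tau}\Big((1-c)(1-\tau)+c(1-e^{\tau-1})\Big),\qquad \tau=\tau(c,\kappa).\tag{1.1}$$
The algorithm works for every matroid (Theorem 3.4), and the hardness holds already for uniform matroids (Theorem 4.1). For $\kappa=c$ we recover $1-c/e$. For larger $\kappa$ there are two regimes, separated by
$$\kappa_c=1-(1-c)e^{-c}\le 2c.$$

- If $\kappa\ge\kappa_c$, then $\alpha(c,\kappa)=\frac1c(1-e^{-c})$. Thus the continuous greedy algorithm remains optimal even if the total curvature is promised to be at most $2c$.
- If $c<\kappa<\kappa_c$, then $\alpha(c,\kappa)$ is strictly larger than both $\frac1c(1-e^{-c})$ and $1-\kappa/e$.

To see the second claim, let $\mu(s)$ equal $s^c$ on $[e^{-\tau},1]$, and continue it to $s=0$ along its tangent at $e^{-\tau}$. Then $\alpha(c,\kappa)=\int_0^1\mu(e^{-t})dt$. In this regime $0<\tau<1$, and $\mu$ is concave and not affine, with $\mu(0)=1-\kappa$. So $\mu(s)>s^c$ for $s<e^{-\tau}$, and $\mu(s)>1-\kappa+\kappa s$ for $0<s<1$. For example, at $c=0.5$ and $\kappa=0.58$, both earlier factors are below $0.787$, while $\alpha>0.794$.

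**Submodular Welfare.** In this special case, items are divided among $n$ players with monotone submodular utilities so as to maximize the sum of the utilities. Without a curvature assumption, the optimal factor is $1-(1-1/n)^n$ [5, 10]. The same holds for a uniform matroid of rank $|X|/n$ [6, 16].

The hardness of $\frac1c(1-e^{-c})$ for welfare in [15] needs $n\to\infty$. We prove that for each $n\ge2$, the optimal factor under curvature $c$ with respect to the optimum is
$$\beta_n(c)=\int_0^1\Big(1-\frac tn\Big)^{c(n-1)}dt=\frac{n\left(1-(1-1/n)^{1+c(n-1)}\right)}{1+c(n-1)}.\tag{1.2}$$
For $0<c<1$, this is strictly larger than both $\frac1c(1-e^{-c})$ and $1-(1-1/n)^n$. It is strictly smaller than $\int_0^1(1-t/n)^{cn-1}dt$, the hardness bound that the instances of [15] give when $cn$ is an integer. For two players, $\beta_2(c)=(2-2^{-c})/(1+c)$. At $c=0.5$ this raises the guarantee from about $0.787$ to about $0.862$.

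We do not determine the optimal factor when $n$ is fixed and, in addition, $\kappa<\kappa_c$.

**Techniques and earlier work.** Our algorithm follows a weighted average of gradients, in the spirit of the non-oblivious methods of Filmus and Ward [7] and Zhang et al. [17]. The reduction to online linear optimization is the one formalized by Pedramfar and Aggarwal [12]. Separating a linear part of $f$ comes from [14]; see also [4]. Nonlinear trajectories appear in the measured continuous greedy algorithm [5], and Aggarwal and Lu [1] use a diagonal point to keep a coordinatewise map feasible. Two-phase weights and two-phase hard instances are used in [13] for a different pair of parameters, total curvature and weak submodularity. Our lower bound uses the hidden-set method of [11, 10, 16].

There are two new ingredients. The first is a family of trajectories that accounts for the overlap of the current solution with the unknown optimum (Lemma 3.1). The second is an explicit family of hard functions that satisfies both curvature bounds exactly. Each ingredient serves for both (1.1) and (1.2).

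## § 2. Preliminaries

**Submodular functions.** We write $f_S(j)=f(S\cup\{j\})-f(S)$, $f(j)=f(\{j\})$ and $N=|X|$. The function $f$ is monotone and submodular if $f_S(j)$ is nonnegative and non-increasing in $S$. We denote an optimal solution by $S^*$ and its value by $OPT$. We delete all loops of the matroid, which preserves the curvature bounds below. Then $f(j)\le OPT$ for every $j$.

**Curvature.** Let $\ell_j=f_{X\setminus\{j\}}(j)$ and $\ell(S)=\sum_{j\in S}\ell_j$. The total curvature is at most $\kappa$ if $\ell_j\ge(1-\kappa)f(j)$ for all $j$. This implies $\ell(S^*)\ge(1-\kappa)OPT$.

Following [15], $f$ has curvature at most $c$ with respect to $S$ if, for all $T\subseteq X$,
$$f(S\cup T)-f(S)+\sum_{j\in S\cap T}f_{(S\cup T)\setminus\{j\}}(j)\ \ge\ (1-c)f(T).\tag{2.1}$$
"With respect to the optimum" means that this holds for some optimal $S=S^*$. Our algorithm needs (2.1) only for $T$ disjoint from $S^*$. Our hard instances satisfy it for all $T$.

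**The multilinear extension.** For $y\in[0,1]^X$, let $F(y)=\mathbf E[f(R)]$, where $R$ contains each $j$ independently with probability $y_j$. The derivative
$$\partial_jF(y)=\mathbf E[f(R\cup\{j\})-f(R\setminus\{j\})]$$
lies in $[\ell_j,f(j)]$ and is non-increasing in $y$. Consequently,
$$\sum_j(\tilde y_j-y_j)\ell_j\ \le\ F(\tilde y)-F(y)\ \le\ \sum_j(\tilde y_j-y_j)\,\partial_jF(y)\qquad\text{for }y\le\tilde y.\tag{2.2}$$
The symbol $\vee$ denotes the coordinatewise maximum.

**Matroid polytopes.** The polytope $P(\mathcal M)=\mathrm{conv}\{\mathbf 1_I:I\in\mathcal I\}$ is down-closed. The Euclidean projection $\Pi$ onto it can be computed in polynomial time [8]. Given $y\in P(\mathcal M)$, randomized pipage rounding finds, in polynomial time, a set $S\in\mathcal I$ with $\mathbf E[f(S)]\ge F(y)$ [2]. We ignore the exponentially small errors caused by finite precision.

**Welfare as a matroid problem.** Given utilities $f_1,\dots,f_n$, let $X$ consist of the player–item pairs. A set is independent if it uses each item at most once, and its value is the sum of the utilities. Then $X$ is a union of $n$ independent sets. Condition (2.1) holds for an allocation exactly when it holds for each $f_i$ with respect to the bundle of player $i$.

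## § 3. The algorithm

Think of a fractional solution that grows during the time interval $[0,1]$, and consider the value it adds on top of $S^*$. We bound the value added before a time $\tau$ using (2.1), and the value added afterwards using $\ell$. We then average the resulting inequalities over time.

A *schedule* consists of $c\in(0,1]$, $\tau\in[0,1]$ and a continuous, piecewise smooth function $W$ on $[0,1]$ such that
$$W(1)=0,\qquad W(0)\le1-c/5,\qquad w:=-W'\in[0,1].$$
Let $c_t=c$ for $t\le\tau$ and $c_t=1$ for $t>\tau$. For $x\in[0,1]$, define the trajectory
$$p(x,t)=1-\exp\left(-\int_0^t\frac{x\,w(s)\,ds}{1-(x+(1-x)c_s)W(s)}\right).$$
Writing $p'=\partial p/\partial t$, we have $0\le p'\le5/c$ and
$$p'=x\big(w(1-p)+Wp'\big)+(1-x)c_tWp'.\tag{3.1}$$

For $z\in[0,1]^X$, put $y_j(t)=p(z_j,t)$ and $D_j(t)=\partial_jF(y(t))$. The algorithm moves $z$ in the direction $G(z)$ given by
$$G_j(z)=\int_0^1\Big[\big(w(1-y_j)+(1-c_t)Wy_j'\big)D_j+\mathbf 1_{t>\tau}\,W(1+y_j')\,\ell_j\Big]dt.\tag{3.2}$$
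The integrand lies in $[0,M]$, where $M=\frac7c\max_jf(j)$. We may assume $M>0$.

**Algorithm ScheduledAscent**$(f,\mathcal M,c,\tau,W,\epsilon)$:

1. Let $L=\lceil(7N/(c\epsilon))^2\rceil$, $\eta=1/(M\sqrt L)$ and $z^1=\mathbf 0$.
2. For $i=1,\dots,L$, let $y(\cdot)$ be the trajectory of $z^i$. Draw $t\in[0,1]$ uniformly, and draw a set $R$ containing each $j$ independently with probability $y_j(t)$. Let $\hat G^i_j$ be the integrand of (3.2) at $t$, with $D_j$ replaced by $f(R\cup\{j\})-f(R\setminus\{j\})$. Set
$$z^{i+1}=\Pi(z^i+\eta\hat G^i).$$
3. Choose $z$ uniformly from $z^1,\dots,z^L$. Return $z$ and the endpoint $y(1)$ of its trajectory.

The analysis rests on one inequality. To state it, let
$$\lambda=\int_\tau^1W\,dt,\qquad \rho(x)=\lambda x-(1-x)\int_\tau^1W(t)\,p'(x,t)\,dt.$$

**Lemma 3.1.** *Suppose that $f$ has curvature at most $c$ with respect to $S^*$. For every schedule $(c,\tau,W)$ and every $z\in[0,1]^X$,*
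$$F(y(1))+\sum_j\ell_j\rho(z_j)\ \ge\ W(0)\,OPT+\lambda\,\ell(S^*)-G(z)\cdot(\mathbf 1_{S^*}-z).$$

*Proof.* Let $\bar y(t)$ be $y(t)$ with the coordinates in $S^*$ set to zero. Fix $t$, and let $t_0=\min\{t,\tau\}$. Apply (2.1) to a random set drawn from $\bar y(t_0)$. Since $\partial_jF(\bar y(s))\ge D_j(s)$, we get
$$F(y(t_0)\vee\mathbf 1_{S^*})\ge OPT+(1-c)F(\bar y(t_0))\ge OPT+(1-c)\sum_{j\notin S^*}\int_0^{t_0}D_jy_j'\,ds.$$
The two sides of (2.2) give
$$F(y(t)\vee\mathbf 1_{S^*})\ge F(y(t_0)\vee\mathbf 1_{S^*})+\sum_{j\notin S^*}\int_{t_0}^t\ell_jy_j'\,ds,$$
$$F(y(t)\vee\mathbf 1_{S^*})\le\sum_{j\in X}\int_0^tD_jy_j'\,ds+\sum_{j\in S^*}(1-y_j(t))D_j(t).$$
Combining the three inequalities,
$$OPT\le\sum_{j\in S^*}\Big((1-y_j(t))D_j(t)+\int_0^tD_jy_j'\,ds\Big)+\sum_{j\notin S^*}\int_0^t(c_sD_j-\mathbf 1_{s>\tau}\ell_j)\,y_j'\,ds.$$

Multiply by $w(t)$ and integrate over $t$, using $\int_s^1w=W(s)$. After adding $\lambda\ell(S^*)$ to both sides, we obtain
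$$W(0)\,OPT+\lambda\ell(S^*)\le\sum_{j\in S^*}A_j+\sum_{j\notin S^*}B_j,\tag{3.3}$$
where
$$A_j=\int_0^1\big(w(1-y_j)+Wy_j'\big)D_j\,dt+\lambda\ell_j,\qquad B_j=\int_0^1c_tWy_j'D_j\,dt-\ell_j\int_\tau^1Wy_j'\,dt.$$
Since $A_j-B_j=G_j(z)$, the right side of (3.3) equals
$$\sum_j\big(z_jA_j+(1-z_j)B_j\big)+G(z)\cdot(\mathbf 1_{S^*}-z).$$
By (3.1), $z_jA_j+(1-z_j)B_j=\int_0^1D_jy_j'\,dt+\ell_j\rho(z_j)$. These integrals sum to $F(y(1))$. $\square$

We use two schedules. The first is for general matroids, and with it we round the point $z$.

**Lemma 3.2.** *For $c\in(0,1]$ and $\tau\in[0,1]$, let $W$ solve $-W'=1-c_tW$ with $W(1)=0$. This is a schedule, with*
$$W(0)=\frac{1-e^{-c\tau}}c+e^{-c\tau}(1-e^{\tau-1}),\qquad\lambda=(1-\tau)-(1-e^{\tau-1}).$$
*Moreover, $F(z)\ge F(y(1))+\sum_j\ell_j\rho(z_j)$ for all $z\in[0,1]^X$.*

*Proof.* The solution is $W(t)=1-e^{t-1}$ for $t\ge\tau$, and
$$W(t)=\tfrac1c(1-e^{-c(\tau-t)})+e^{-c(\tau-t)}W(\tau)\qquad\text{for }t\le\tau.$$
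This gives the two formulas. It also gives $W(0)\le\frac1c(1-e^{-c})\le1-c/3$ and $0<w\le1$. In particular, $W(t)\le1-t$.

By (2.2), it remains to prove that $p(x,1)\le x$ and $\rho(x)\le x-p(x,1)$. Since $w=1-c_tW$,
$$\frac{p'}{1-p}=\frac x{1-xV},\qquad\text{where } V=\frac{(1-c_t)W}{1-c_tW}\le W\le1-t.$$
It follows that $(1-x)p'\le x$. For $x<1$ it also follows that
$$-\ln(1-p(x,1))\le\int_0^1\frac{x\,dt}{1-x(1-t)}=-\ln(1-x).$$
Thus $p(x,1)\le x$, which is trivial for $x=1$.

Next, $w(1-p)+Wp'$ is the derivative of $-W(1-p)$. Integrating (3.1) therefore yields
$$p(x,1)=xW(0)+(1-x)\int_0^1c_tWp'\,dt.$$
Hence
$$p(x,1)+\rho(x)=x(W(0)+\lambda)+c\int_0^\tau W(1-x)p'\,dt\le x\int_0^1(w+c_tW)\,dt=x.\qquad\square$$

The second schedule is for $n$ players, and with it we round $y(1)$. Some coordinates of $y(1)$ may now exceed those of $z$, so feasibility needs a proof.

**Lemma 3.3.** *Let $n\ge2$, $\tau=1$ and $W(t)=\beta_n(c)(1-t)$. This is a schedule, with $\lambda=0$ and $\rho\equiv0$. If $X$ is a union of $n$ independent sets and $z\in P(\mathcal M)$, then $y(1)\in P(\mathcal M)$.*

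*Proof.* Write $\beta=\beta_n(c)$. We have $\beta\le\int_0^1e^{-ct/2}dt\le1-c/5$, and the first claim follows.

Put $\gamma=c+(1-c)x$. Then $p(x,1)=1-e^{-H(x)}$, where
$$H(x)=\int_0^\beta\frac{x\,du}{1-\gamma u}=-\frac x\gamma\ln(1-\gamma\beta).$$
At $x=1/n$, formula (1.2) says that $1-\gamma\beta=(1-1/n)^{n\gamma}$. So $p(1/n,1)=1/n$.

We claim that $p(x,1)$ is concave in $x$, that is, $H''\le(H')^2$. Let
$$I(u)=\int_0^u\frac{1-cv}{(1-\gamma v)^2}\,dv\ \ge\ \frac{(1-c)u}{1-\gamma u}.$$
Differentiating under the integral sign gives $H'(x)=I(\beta)\ge0$ and
$$H''(x)=\int_0^\beta2\,\frac{(1-c)u}{1-\gamma u}\,I'(u)\,du\le\int_0^\beta2I(u)I'(u)\,du=I(\beta)^2.$$

Thus $p(\cdot,1)$ is increasing and concave, and it fixes $0$ and $1/n$. Its slope $\sigma$ at $1/n$ therefore lies in $[0,1]$, and the tangent bound gives
$$y(1)\le\sigma z+(1-\sigma)\tfrac1n\mathbf 1_X.$$
The assumption on $X$ implies $\frac1n\mathbf 1_X\in P(\mathcal M)$. The lemma follows because $P(\mathcal M)$ is convex and down-closed. $\square$

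**Theorem 3.4.** *Let $0<c\le\kappa\le1$ and $\epsilon>0$. Suppose that $f$ has curvature at most $c$ with respect to the optimum. In time polynomial in $N$, $1/c$ and $1/\epsilon$, one can find a random set $S\in\mathcal I$ such that:*

*(a) if $f$ has total curvature at most $\kappa$, then $\mathbf E[f(S)]\ge(\alpha(c,\kappa)-\epsilon)\,OPT$;*

*(b) if $X$ is a union of $n\ge2$ independent sets, as in Submodular Welfare with $n$ players, then $\mathbf E[f(S)]\ge(\beta_n(c)-\epsilon)\,OPT$.*

*Proof.* We first bound the error term of Lemma 3.1 by the standard argument of [18]. Let $o=\mathbf 1_{S^*}$. Projection does not increase the distance to $o$, and $\hat G^i\in[0,M]^X$. Hence
$$\|z^{i+1}-o\|^2\le\|z^i-o\|^2-2\eta\,\hat G^i\cdot(o-z^i)+\eta^2NM^2.$$
Given $z^i$, the expectation of $\hat G^i$ is $G(z^i)$. Summing over $i$, we find that the returned point satisfies
$$\mathbf E[G(z)\cdot(o-z)]\le\frac N{2\eta L}+\frac{\eta NM^2}2=\frac{NM}{\sqrt L}\le\epsilon\,OPT.$$

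For (a), use the schedule of Lemma 3.2 and round $z$. Lemmas 3.1 and 3.2 give
$$\mathbf E[f(S)]\ge\big(W(0)+(1-\kappa)\lambda-\epsilon\big)OPT.\tag{3.4}$$
Take $\tau=\tau(c,\kappa)$. Either $\tau=1$ and $\lambda=0$, or $1-\kappa=(1-c)e^{-c\tau}$. In both cases,
$$W(0)+(1-\kappa)\lambda=W(0)+(1-c)e^{-c\tau}\lambda=\alpha(c,\kappa).$$

For (b), use the schedule of Lemma 3.3 and round $y(1)$. Lemma 3.1 gives $\mathbf E[F(y(1))]\ge(\beta_n(c)-\epsilon)OPT$. $\square$

The curvatures need not be known. Inequality (3.4) holds for every $\tau$ and every upper bound $c$ on the curvature with respect to the optimum. Its coefficient and $\beta_n(c)$ are Lipschitz in $(c,\tau)$, with absolute constants. As in [7], we can try all $c\ge\epsilon$ and $\tau$ on a grid of mesh $\epsilon$ and keep the best set. This costs $O(\epsilon)$ in the factor.

## § 4. Proof of optimality

We now show that neither factor in Theorem 3.4 can be increased.

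**Theorem 4.1.** *Fix $0<c\le\kappa\le1$ and $\epsilon>0$. Each of the following requires exponentially many value queries, even for randomized algorithms:*

*(a) an $(\alpha(c,\kappa)+\epsilon)$-approximation over uniform matroids, for functions with curvature at most $c$ with respect to the optimum and total curvature at most $\kappa$;*

*(b) for any fixed $n\ge2$, a $(\beta_n(c)+\epsilon)$-approximation for Submodular Welfare with $n$ players, or over uniform matroids of rank $N/n$, for functions with curvature at most $c$ with respect to the optimum. This holds even if the total curvature is at most $\kappa_c$.*

We hide a set $O$ of size $k$ in a ground set of size $nk$. The value of a set depends on the fraction $x$ of $O$ and the fraction $y$ of the other elements that it contains. Near the diagonal $x=y$, the function depends only on the size of the set. On one side of this band it is linear in $x$, and on the other side it is separable. These two shapes are suggested by the equality cases in the proof of Lemma 3.1.

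**Construction.** Fix an integer $n\ge2$ and $\tau\in[0,1]$. For $t\in[0,n]$, let $s(t)=(1-t/n)^{n-1}$ and
$$m(t)=\begin{cases}s(t)^c,&t\le\tau,\\[2pt] s(\tau)^c\big(1-c+c\,s(t)/s(\tau)\big),&t\ge\tau,\end{cases}\qquad r(t)=(1-c)\,m(\min\{t,\tau\}).$$
The function $m$ is continuously differentiable, and it is smooth on each side of $\tau$. Both $m$ and $r$ are non-increasing. From $s'/s=-(n-1)/(n-t)$ we get
$$m(t)+\frac{n-t}{n-1}\,m'(t)=r(t).\tag{4.1}$$
On $[0,1]$ we have $|s'|\le s$, and hence $s(t)\ge e^{-t}$. Thus, for all $t\in[0,n]$,
$$1\ge m(t)\ge r(t)\ge r(\tau)\ge(1-c)e^{-c\tau}.\tag{4.2}$$

Let $U(t)=\int_0^tm$. For $\delta\in[0,1/2]$, define $\phi_\delta$ on $[0,1]^2$ by
$$\phi_\delta(x,y)=\begin{cases}U(ny+\delta)+(x-y-\delta)\,m(ny+\delta),&x\ge y+\delta,\\[2pt] U(x+(n-1)y),&|x-y|\le\delta,\\[2pt] \frac1nU(nx+(n-1)\delta)+\frac{n-1}nU(ny-\delta),&x\le y-\delta.\end{cases}$$
All arguments of $U$ and $m$ lie in $[0,n]$. Put $g_\delta=\partial\phi_\delta/\partial x$ and $h_\delta=\frac1{n-1}\,\partial\phi_\delta/\partial y$.

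**Lemma 4.2.** *The function $\phi_\delta$ is continuously differentiable, and $g_\delta\to g_0$, $h_\delta\to h_0$ uniformly as $\delta\to0$. For $\delta>0$, both $g_\delta$ and $h_\delta$ are non-increasing in each variable, and*
$$(1-c)e^{-c\tau}\le h_\delta\le g_\delta\le1.$$

*Proof.* Write $\theta=ny+\delta$. Differentiation gives the following.

| Region | $g_\delta$ | $h_\delta$ |
|---|---|---|
| $x\ge y+\delta$ | $m(\theta)$ | $m(\theta)+\frac{n(x-y-\delta)}{n-1}m'(\theta)$ |
| $y-\delta\le x\le y+\delta$ | $m(x+(n-1)y)$ | $m(x+(n-1)y)$ |
| $x\le y-\delta$ | $m(nx+(n-1)\delta)$ | $m(ny-\delta)$ |

The formulas for $\phi_\delta$, $g_\delta$ and $h_\delta$ agree on common boundaries. So $\phi_\delta$ is continuously differentiable, and $g_\delta,h_\delta$ are jointly continuous in $(x,y,\delta)$. Compactness gives the uniform convergence.

Let $\delta>0$. In the last two regions, the remaining claims follow from the monotonicity of $m$ and (4.2). In the first region, (4.1) gives
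$$h_\delta=(1-\omega)\,m(\theta)+\omega\,r(\theta),\qquad\omega=\frac{n(x-y-\delta)}{n-\theta}\in[0,1].$$
This proves the bounds. The only monotonicity claim not visible in the table is that of $h_\delta$ in $y$. For $\theta\ne\tau$, the derivative of (4.1) is $r'=\frac{n-2}{n-1}m'+\frac{n-\theta}{n-1}m''$. Therefore
$$\frac1n\frac{\partial h_\delta}{\partial y}=\frac{n-2}{n-1}m'(\theta)+\omega\,\frac{n-\theta}{n-1}m''(\theta)=(1-\omega)\frac{n-2}{n-1}m'(\theta)+\omega\,r'(\theta)\le0.\qquad\square$$

**Curvature.** The next lemma is the continuous form of (2.1) for $S=O$. The term $x\,g_0(1,y)$ accounts for the elements of $O\cap T$.

**Lemma 4.3.** *For all $(x,y)\in[0,1]^2$,*
$$\phi_0(1,y)-\phi_0(1,0)+x\,g_0(1,y)\ge(1-c)\,\phi_0(x,y).$$

*Proof.* Let $t=ny$. We have $h_0(1,y)=r(t)$ by (4.1). Also $g_0(x,y)=m(\min\{nx,t\})$ and $\phi_0(0,y)=\frac{n-1}nU(t)$. After multiplication by $n$, the claim becomes
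$$(n-1)\int_0^t\big(r(v)-(1-c)m(v)\big)dv\ \ge\ \int_0^{nx}\big((1-c)\,m(\min\{v,t\})-m(t)\big)dv.\tag{4.3}$$
If $t\le\tau$, the left side is zero. The right side is at most zero, because $m(t)\ge e^{-c}\ge1-c$.

Now let $t>\tau$, and put $q(v)=1-s(v)/s(\tau)$ for $v\ge\tau$. Since $s$ is convex and decreasing, $0\le q'(v)\le|s'(\tau)|/s(\tau)\le1$. Hence $\int_\tau^tq\ge\int_\tau^tqq'=q(t)^2/2$. The left side of (4.3) is therefore
$$(n-1)c(1-c)\,m(\tau)\int_\tau^tq(v)\,dv\ \ge\ (n-1)c(1-c)\,m(\tau)\,\frac{q(t)^2}2.\tag{4.4}$$

On the right side of (4.3), the integrand is at most zero for $v\ge\tau$, because $m(t)\ge(1-c)m(\tau)$. Consider $v=\tau-u$ with $0\le u\le\tau\le1$. Then
$$\frac{m(v)}{m(\tau)}=\Big(1+\frac u{n-\tau}\Big)^{c(n-1)}\le1+Ku,\qquad K=\begin{cases}c,&n=2,\\ e^c-1,&n\ge3.\end{cases}$$
For $n=2$ this follows from $(1+u)^c\le1+cu$. For $n\ge3$ it follows from $e^{cu}\le1+(e^c-1)u$. In both cases,
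$$(1-c)K\le c\qquad\text{and}\qquad K\le(n-1)c.$$
By the first inequality, the integrand at $v=\tau-u$ is at most
$$m(\tau)\big((1-c)Ku-c(1-q(t))\big)\le m(\tau)(1-c)K\,\big(u-1+q(t)\big).$$
The positive part of the last expression has integral $m(\tau)(1-c)K\,q(t)^2/2$ over $u\in[0,1]$. By the second inequality, this is at most the right side of (4.4). $\square$

**The instance.** Let $\xi=\epsilon/3$. By Lemma 4.2, we can fix $\delta>0$ such that $|g_\delta-g_0|$ and $|h_\delta-h_0|$ are at most $c\xi/2$ everywhere. Take a set $Y$ of $nk$ elements. For $O\subset Y$ of size $k$, define
$$f^O(S)=\phi_\delta\Big(\frac{|S\cap O|}k,\frac{|S\setminus O|}{(n-1)k}\Big)+\xi\,\frac{|S|}k.$$
The *cardinality instance* is $\max\{f^O(S):|S|\le k\}$. In the *welfare instance*, $Y$ is the set of items and player $i$ has utility $f^{O_i}$, where $(O_1,\dots,O_n)$ is a partition of $Y$ into sets of size $k$.

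**Lemma 4.4.** *The function $f^O$ is monotone and submodular, with $f^O(\emptyset)=0$ and $f^O(O)\ge1$. Its total curvature is at most $1-(1-c)e^{-c\tau}$, and its curvature with respect to $O$ is at most $c$. The set $O$ is optimal in the cardinality instance, and $(O_1,\dots,O_n)$ is optimal in the welfare instance.*

*Proof.* Every marginal value of a new element has the form $(a+\xi)/k$. For an element of $O$, the number $a$ is an average of $g_\delta$ over a segment in the $x$-direction. For any other element, it is an average of $h_\delta$ over a segment in the $y$-direction. Lemma 4.2 now gives monotonicity, submodularity and the bound on total curvature.

Let $T$ have coordinates $(x,y)$, and put $b=|T|/k=x+(n-1)y$. Since $g_\delta$ is non-increasing, the left side of (2.1) for $S=O$ is at least
$$\phi_\delta(1,y)-\phi_\delta(1,0)+x\,g_\delta(1,y)+\xi b.$$
Replacing $\delta$ by $0$ changes this expression by at most $c\xi b/2$. Likewise, $|\phi_\delta(x,y)-\phi_0(x,y)|\le c\xi b/2$. By Lemma 4.3, the expression is at least
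$$(1-c)\,\phi_\delta(x,y)-c\xi b+\xi b=(1-c)f^O(T).$$
This proves (2.1). Since $\phi_0(1,0)=1$, we also get $f^O(O)\ge1-c\xi/2+\xi\ge1$.

Finally, order $Y$ so that $O$ comes first, and let $\psi(i)$ be the value of the first $i$ elements. The derivative of $\phi_\delta$ in the direction $(1,-\frac1{n-1})$ is $g_\delta-h_\delta\ge0$. So $\psi(i)$ is the largest value of any set of size $i$, and $O$ is optimal in the cardinality instance.

The function $\psi$ is increasing. It is also concave, because $g_\delta(x,0)$ and $h_\delta(1,y)$ are non-increasing and $g_\delta(1,0)\ge h_\delta(1,0)$. Thus every allocation $(S_1,\dots,S_n)$ has welfare at most $\sum_i\psi(|S_i|)\le n\psi(k)$, which is the welfare of $(O_1,\dots,O_n)$. $\square$

**Analysis.** It remains to show that an algorithm cannot find the hidden sets.

*Proof of Theorem 4.1.* Choose $O$, or the partition $(O_1,\dots,O_n)$, uniformly at random. Let
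$$\bar f(S)=U(|S|/k)+\xi|S|/k.$$
Then $f^O(S)=\bar f(S)$ whenever the coordinates of $S$ satisfy $|x-y|\le\delta$. For a fixed $S$, we have $x-y=\frac n{n-1}(x-\mathbf E[x])$, and $x$ is the mean of $k$ values in $\{0,1\}$ sampled without replacement. Hoeffding's inequality [9] gives
$$\Pr[f^O(S)\ne\bar f(S)]\le\Pr\big[|x-\mathbf E[x]|>\delta/2\big]\le2e^{-\delta^2k/2}.$$

Consider an algorithm that makes at most $Q=e^{\delta^2k/4}$ queries, and fix its random bits. Run it for at most $Q$ queries, answering each according to $\bar f$. The queried sets and the at most $n$ output sets do not depend on the hidden choice. Except with probability $2(Q+n)e^{-\delta^2k/2}=o(1)$, the true values of all these sets agree with $\bar f$. In that event, the run on the true instance is identical.

The output then has value at most $U(1)+\xi$ in the cardinality instance. In the welfare instance it has value at most $n(U(1)+\xi)$, because $U$ is increasing and concave. By Lemma 4.4, the optima are at least $1$ and $n$, respectively. Averaging over the random bits, we conclude that for large $k$ there is an instance on which the expected approximation factor is at most
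$$U(1)+\xi+o(1)\le U(1)+\epsilon/2.$$

For (b), take $\tau=1$. Then $U(1)=\beta_n(c)$, and the total curvature is at most $\kappa_c$.

For (a), take $\tau=\tau(c,\kappa)$. For every $n$, the total curvature is at most $1-(1-c)e^{-c\tau}\le\kappa$. As $n\to\infty$, we have $s(t)\to e^{-t}$ uniformly on $[0,1]$, and so
$$U(1)\to\int_0^\tau e^{-ct}dt+e^{-c\tau}\int_\tau^1(1-c+ce^{\tau-t})\,dt=\alpha(c,\kappa).$$
Fix $n$ so large that $U(1)<\alpha(c,\kappa)+\epsilon/2$.

In both cases $n$ and $\delta$ are independent of $k$, so $Q$ is exponential in the size of the ground set. $\square$
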